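# A SHORT PROOF FOR FULLY DYNAMIC REGULARIZED SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regularized submodular maximization asks for a set of at most $k$ elements whose submodular utility exceeds its modular cost by as much as possible. A recent paper shows that the approximation ratio $\frac{3-\sqrt5}{2}-\epsilon$ can be maintained under insertions and deletions with polylogarithmically many oracle queries per update. Its proof relies on two-dimensional bucketing, batch-size estimation, and an analysis of samples that survive until a random reconstruction time. We prove the same guarantee with an algorithm, DEFERREG, that needs none of these. It scans candidates on a fixed schedule, accepts each useful element with probability inversely proportional to its marginal gain, and defers it otherwise. One identity for this coin flip bounds both the loss from deletions and the number of queries. The proof is self-contained and gives $O(\epsilon^{-2}\log(2k)\log(2n))$ expected amortized queries, where $n$ is the maximum number of active elements.

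## 1 INTRODUCTION

Many selection problems weigh a utility with diminishing returns against an additive cost. They lead to the objective $f-\ell$, where $f$ is monotone submodular and $\ell$ is nonnegative and modular. Because this objective can be negative, a solution $S$ is said to have ratio $\rho$ if $f(S)-\ell(S)\ge\rho f(O)-\ell(O)$ for an optimal solution $O$ (Sviridenko et al., 2017; Harshaw et al., 2019).

When the available elements change over time, such a solution must be kept up to date. Anonymous (2026) studied this task, called fully dynamic regularized submodular maximization under a cardinality constraint (FDRSC). Their main theorem gives the ratio $(3-\sqrt5)/2-\epsilon$ in expectation, with $\mathrm{poly}(\log n,\log k,1/\epsilon)$ expected amortized queries. The explicit bound for their algorithm, BATCHREG, is roughly $\epsilon^{-12}\log^6k\,\log^3(k/\epsilon)\log n$.

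**Our Contributions.** We give a short proof of this guarantee (Theorem 5.5). The simplification comes from replacing the algorithm, and we make no new claim about BATCHREG itself. The model and the ratio are unchanged, and the query bound improves to $O(\epsilon^{-2}\log(2k)\log(2n))$. The algorithm does not need to know $n$, the optimal value, or the number of updates. The analysis consists of four short lemmas and invokes no outside result.

**Technical Overview.** Suppose that we aim for value $H$. Without deletions, a known threshold rule reaches this value. The difficulty is that much of the value may rest on a few elements that are about to be deleted.

We therefore fix a budget $b$ and accept an element of marginal gain $w$ only with probability $\min\{1,b/w\}$. Otherwise we defer it. Its expected contribution is $\min\{w,b\}$, which has two consequences.

- No element contributes more than $b$ in expectation. Hence $d$ deletions fixed in advance cost at most $db$.
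- Every coin flip that can defer an element contributes exactly $b$ in expectation. We stop accepting at value $H$, so only $O(H/b)$ elements are deferred in expectation.

With $b$ a small multiple of $H/d$, one scan produces a partial solution that tolerates $d$ updates, together with a list of deferred elements whose expected length is proportional to $d$. We recurse on this list for each half of the next $d$ updates. The schedule is deterministic, so we never have to condition on a sample having survived.

## 2 RELATED WORK

**Regularized Submodular Maximization.** Nikolakaki et al. (2021) and Kazemi et al. (2021) obtained the ratio $(3-\sqrt5)/2-\epsilon$ for insertion-only streams by thresholding the marginals of $f-a\ell$ with $a=(3+\sqrt5)/2$. Lemma 5.2 is a version of their argument. Running geometric guesses in parallel goes back to Badanidiyuru et al. (2014). We filter elements by singleton value and treat large singletons separately, as Anonymous (2026) does.

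**Fully Dynamic Submodular Maximization.** The model is due to Lattanzi et al. (2020) and Monemizadeh (2020). The polylogarithmic algorithm of Banihashem et al. (2023) groups candidates by marginal gain, estimates a sample size, and rebuilds a level once enough of its candidates have changed. BATCHREG follows this design, as does the recent matroid algorithm of Banihashem et al. (2026).

**Deletion-Robust Sampling.** Zhang et al. (2022) introduced sampling in inverse proportion to marginal gain as a protection against deletions. The closest precedents for our algorithm are Dütting et al. (2026) and Wang & Cui (2026), who study solutions that change little per update. They apply this sampling over geometrically decreasing time horizons, a schedule in the spirit of Bentley & Saxe (1980). Our rule for passing candidates between levels is the same as theirs.

These works draw one element at a time from a distribution normalized over the whole pool. They reevaluate the pool as the solution grows, and their query bounds are not polylogarithmic. Our change is to flip a separate, unnormalized coin for each element and to charge deferrals to the value gained, so that a level costs one query per candidate. The use of a coin to balance two expected costs is reminiscent of online facility location (Meyerson, 2001).

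## 3 PRELIMINARIES

Let $\mathcal N$ be a finite ground set. For a set function $g$ and $e\notin S$, write $g(e\mid S)=g(S\cup\{e\})-g(S)$.

**Definition 3.1 (Submodular function).** *A function $g:2^{\mathcal N}\to\mathbb R$ is submodular if $g(e\mid X)\ge g(e\mid Y)$ whenever $X\subseteq Y$ and $e\notin Y$.*

We are given an integer $k\ge1$, a value oracle for a monotone submodular function $f$ with $f(\varnothing)=0$, and costs $\ell_e\ge0$. Put $\ell(S)=\sum_{e\in S}\ell_e$ and
$$a=\frac{3+\sqrt5}{2},\qquad \rho=\frac1a=\frac{3-\sqrt5}{2},\qquad F=f-\ell,\qquad D=f-a\ell .$$
Then $(a-1)^2=a$. Both $F$ and $D$ are submodular, and $D(e\mid S)\le F(e\mid S)$.

Starting from $V_0=\varnothing$, each update inserts or deletes one element, and $V_t$ is the active set after $t$ updates. Deleted elements may be reinserted. The sequence is *oblivious*: it does not depend on the algorithm's coins. Let $n=\max_t|V_t|$, and let $O_t$ maximize $F$ over the subsets of $V_t$ of size at most $k$. The *expected amortized query complexity* is at most $q$ if, for every $L$, the first $L$ updates use at most $Lq$ queries to $f$ in expectation. Throughout, $\epsilon\in(0,1)$.

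## 4 ALGORITHMS FOR THE FDRSC PROBLEM

We first describe an instance that aims for a given value $H>0$. Section 4.2 combines these instances into DEFERREG.

### 4.1 Algorithm for a Fixed Value of H

The $H$-instance *admits* an element $e$ if $H/k\le F(\{e\})<H$. It sees only updates of admitted elements and measures time by counting them. Let $W_t$ be the set of active admitted elements after $t$ such updates. The sets $W_t$ are not random.

An element $e$ is *eligible* for a set $G$ if
$$e\notin G,\qquad F(G)<H,\qquad\text{and}\qquad D(e\mid G)\ge H/k. \tag{1}$$

**Layered Structure.** Time is divided into epochs. An epoch starting at time $s$ has length $2^h$, where $h$ is the least positive integer with $2^h\ge|W_s|$. Its levels $h,\dots,0$ have budgets
$$b_i=\frac{\epsilon H}{h\,2^i}\quad(1\le i\le h),\qquad b_0=\infty. \tag{2}$$
A level-$i$ call made at time $s$ *covers* the times $s,\dots,s+2^i-1$. It scans its candidates once and then recurses on the two halves of this interval. In Algorithm 1, arguments are passed by value, and every coin flip uses fresh randomness.

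**Algorithm 1** The instance for one value $H$

```
procedure INSTANCE(H)
    s ← 0
    loop
        wait until time s
        h ← least positive integer with 2^h ≥ |W_s|
        LEVEL(h, s, ∅, W_s);  s ← s + 2^h

procedure LEVEL(i, s, G, P)
    Q ← ∅
    for e ∈ P, in any fixed order, do
        if e is eligible for G then
            with probability min{1, b_i / F(e | G)} add e to G    ▷ accept
            otherwise add e to Q                                  ▷ defer
    if i = 0 then output G ∩ W_s and return
    LEVEL(i−1, s, G, Q)
    wait until time s' = s + 2^(i−1)
    LEVEL(i−1, s', G, (Q ∩ W_s') ∪ (W_s' \ W_s))
```

Every call has $Q\subseteq P\subseteq W_s$. The set $G$ may contain deleted elements, which are removed only in the output. We store $f(G)$ with $G$, so scanning an element costs at most one query. Evaluating an output costs one more.

### 4.2 Estimating the Value of H

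DEFERREG runs the instances $H=(1+\epsilon)^p$ for $p\in\mathbb Z$. An instance is created at its first update; until then its output is $\varnothing$ and it makes no queries.

When $e$ is inserted or deleted, we query $f(\{e\})$ and forward the update to the instances that admit $e$. These satisfy $F(\{e\})<H\le kF(\{e\})$, so there are at most $\lceil\log_{1+\epsilon}k\rceil$ of them. The solution $S_t$ is a set of largest $F$-value among $\varnothing$, the active singletons, and the current outputs of the instances. All these values are already known.

## 5 THEORETICAL ANALYSIS

We analyze one instance and then pass to the full algorithm. This section sets up the notation and states the steps. Appendix A contains their complete proofs.

Fix $H$ and a time $t$ on the clock of its instance. Exactly one call at each level $i=h,\dots,0$ covers $t$. Let $s_i$ be its starting time, $P_i$ its candidate set, and $Q_i$ its deferred set. The numbers $h$ and $s_i$ are not random, and $0\le t-s_i<2^i$. In particular, $s_0=t$. Taken in order, the scans of these calls grow a single set from $\varnothing$ to a final set $G^*$. The output at time $t$ is $G^*\cap W_t$.

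If the level-$i$ scan reaches $e$ and finds it eligible for the current set $G$, let $w_{i,e}=F(e\mid G)>0$. Otherwise let $w_{i,e}=0$. Let $x_{i,e}=w_{i,e}$ if this scan accepts $e$, and $x_{i,e}=0$ otherwise. Then
$$\sum_{i=0}^h\sum_{e\in\mathcal N}x_{i,e}=F(G^*),\qquad\quad \mathbb E[x_{i,e}]=\mathbb E\big[\min\{w_{i,e},b_i\}\big]. \tag{3}$$
The first equation is a telescoping sum. The second holds because $w_{i,e}$ is determined before the coin for $e$ is flipped, and $w\cdot\min\{1,b_i/w\}=\min\{w,b_i\}$ for $w>0$.

The first two lemmas hold for every outcome of the coins. They show that deferring elements does not affect the guarantee of the threshold rule.

**Lemma 5.1.** *We have $|G^*|\le k$, $D(G^*)\ge0$, and $F(G^*)<2H$. No element of $W_t$ is eligible for $G^*$.*

**Lemma 5.2.** *Let $O$ be a set of at most $k$ currently active elements, not necessarily admitted. If $\rho f(O)-\ell(O)\ge H$ and $F(\{e\})<H$ for all $e\in O$, then $F(G^*)\ge H$.*

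The next two lemmas are the two uses of equation 3. As an upper bound on each element's contribution, it controls the loss from deletions.

**Lemma 5.3.** $\mathbb E[F(G^*\cap W_t)]\ge\mathbb E[F(G^*)]-\epsilon H$.

As a lower bound on the contribution of each coin flip that can defer an element, it controls the number of queries.

**Lemma 5.4.** *For every $L\ge1$, an instance uses at most $21L\epsilon^{-1}\log_2(2n)$ queries in expectation on its first $L$ updates.*

Choosing $H$ just below $\rho f(O_t)-\ell(O_t)$ gives the main theorem, in which $t$ again counts all updates.

**Theorem 5.5.** *For every $\epsilon\in(0,1)$ and every oblivious update sequence,* DEFERREG *maintains a set $S_t\subseteq V_t$ with $|S_t|\le k$ such that, at every time $t$,*
$$\mathbb E[f(S_t)-\ell(S_t)]\ \ge\ \Big(\frac{3-\sqrt5}{2}-\epsilon\Big)f(O_t)-\ell(O_t).$$
*Its expected amortized query complexity is $O(\epsilon^{-2}\log(2k)\log(2n))$.*

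## 6 CONCLUSION

The threshold rule for regularized submodular maximization becomes fully dynamic once each element's expected contribution is capped and the deferred elements are rescanned on a fixed schedule. The same cap bounds the deletion loss and the work. The argument uses obliviousness, and it leaves the case of an adaptive adversary open.

## APPENDIX

## A OMITTED PROOFS

### A.1 Approximation Analysis

**Proof of Lemma 5.1.** Each acceptance increases both $D$ and $F$ by at least $H/k$, so $D(G^*)\ge0$. After $k$ acceptances we have $F(G)\ge H$ and nothing is eligible, so $|G^*|\le k$. Each acceptance starts from $F(G)<H$ and adds $F(e\mid G)\le F(\{e\})<H$, so $F(G^*)<2H$.

As $G$ grows, $F(G)$ increases and the marginals of $D$ do not. Thus an ineligible element stays ineligible. We show by downward induction that, when the level-$i$ scan starts, $P_i$ contains every eligible element of $W_{s_i}$. This holds for $i=h$ because $P_h=W_{s_h}$.

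Suppose it holds at level $i$. An element of $W_{s_i}$ that is eligible at the end of the scan was eligible throughout. It was therefore scanned and not accepted, so it lies in $Q_i$. For $i\ge1$, either recursive call has
$$P_{i-1}=(Q_i\cap W_{s_{i-1}})\cup(W_{s_{i-1}}\setminus W_{s_i}),$$
which gives the claim at level $i-1$. For $i=0$, we conclude that every element of $W_t$ eligible for $G^*$ lies in $Q_0$. This set is empty because $b_0=\infty$. □

**Proof of Lemma 5.2.** Suppose that $F(G^*)<H$. Then $D(e\mid G^*)<H/k$ for every $e\in O\setminus G^*$. For $e\in W_t$, this follows from Lemma 5.1 and equation 1. Any other $e$ is not admitted although $F(\{e\})<H$, so $D(e\mid G^*)\le F(\{e\})<H/k$.

By monotonicity and submodularity of $f$,
$$f(O)\le f(G^*)+\sum_{e\in O\setminus G^*}f(e\mid G^*)\le f(G^*)+H+a\ell(O).$$
The hypothesis says that $f(O)-a\ell(O)\ge aH$, so $f(G^*)\ge(a-1)H$. Also, $D(G^*)\ge0$ means that $\ell(G^*)\le f(G^*)/a$. Therefore
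$$F(G^*)\ge\frac{a-1}{a}f(G^*)\ge\frac{(a-1)^2}{a}H=H,$$
a contradiction. □

**Proof of Lemma 5.3.** Expand $F(G^*\cap W_t)$ into marginals in the order of acceptance. Each surviving element has only lost predecessors, so by submodularity its marginal is at least what it was when accepted. Level $i$ accepts only elements of $W_{s_i}$, and $s_0=t$. Hence
$$F(G^*\cap W_t)\ \ge\ \sum_{i=0}^h\sum_{e\in W_t}x_{i,e}\ =\ F(G^*)-\sum_{i=1}^h\ \sum_{e\in W_{s_i}\setminus W_t}x_{i,e}.$$
The set $W_{s_i}\setminus W_t$ is not random and has at most $t-s_i<2^i$ elements. By equation 3, $\mathbb E[x_{i,e}]\le b_i$. The last double sum thus has expectation at most $\sum_{i=1}^h2^ib_i=\epsilon H$. □

### A.2 Amortized Query Complexity

**Proof of Lemma 5.4.** Complete the epoch containing time $L$ by setting $W_t=W_L$ for $t>L$. This can only add queries, and equation 3 and Lemma 5.1 remain valid at the added times.

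Consider an epoch of length $2^h$ and a time $t$ in it. An element is deferred at level $i\ge1$ only if $w_{i,e}>b_i$, so $b_i|Q_i|\le\sum_e\min\{w_{i,e},b_i\}$. Equation 3 and Lemma 5.1 give
$$\sum_{i=1}^hb_i\,\mathbb E|Q_i|\le\mathbb E[F(G^*)]\le2H,\qquad\text{and hence}\qquad\sum_{i=1}^h\frac{\mathbb E|Q_i|}{2^i}\le\frac{2h}{\epsilon}.$$
Sum the last inequality over the $2^h$ times of the epoch. Each level-$i$ call covers exactly $2^i$ of them. So the total number $K$ of deferrals in the epoch satisfies $\mathbb E[K]\le2^h\cdot2h/\epsilon$.

The top call scans at most $2^h$ elements. At each level $i\ge1$ there are $2^{h-i}$ calls, and the two children of a call with deferred set $Q$ together scan at most $2|Q|+2^{i-1}$ elements. There are also $2^h$ outputs to evaluate. The expected number of queries in the epoch is therefore at most
$$2^h+2\,\mathbb E[K]+h2^{h-1}+2^h\ \le\ \frac{7h}{\epsilon}\,2^h .$$

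An epoch starting at time $s\le L$ has $2^h\le\max\{2,2|W_s|\}\le2\min\{n,L\}$. Thus $h\le\log_2(2n)$, and these epochs have total length at most $L+2L=3L$. Summing over them proves the lemma. □

### A.3 The Complete Algorithm

**Proof of Theorem 5.5.** Every candidate for $S_t$ consists of active elements, and it has size at most $k$ by Lemma 5.1.

Let $\Gamma=\rho f(O_t)-\ell(O_t)$. If $\Gamma\le0$, the empty set meets the guarantee. Otherwise let $H$ be the largest power of $1+\epsilon$ that is at most $\Gamma$. Neither $H$ nor the current time of its instance is random.

If some $e\in O_t$ has $F(\{e\})\ge H$, then $F(S_t)\ge H$. If not, Lemma 5.2 applies with $O=O_t$, and Lemma 5.3 shows that the output of the $H$-instance has expected value at least $(1-\epsilon)H$. In both cases,
$$\mathbb E[F(S_t)]\ \ge\ \frac{1-\epsilon}{1+\epsilon}\,\Gamma\ \ge\ \Gamma-2\epsilon\Gamma\ \ge\ (\rho-\epsilon)f(O_t)-\ell(O_t),$$
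where the last step uses $\Gamma\le\rho f(O_t)\le f(O_t)/2$.

Finally, each update costs one singleton query and reaches at most $\lceil\log_{1+\epsilon}k\rceil$ instances. Applying Lemma 5.4 to the updates received by each instance bounds the expected amortized query complexity by
$$1+21\,\epsilon^{-1}\log_2(2n)\,\lceil\log_{1+\epsilon}k\rceil=O\big(\epsilon^{-2}\log(2k)\log(2n)\big).\qquad\square$$
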